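# Gaussian Domain Randomization Certifies Worst-Case Stability from Polynomially Many Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization trains a controller on finitely many sampled models. Standard generalization bounds then cover most models, but not the particular one on which the controller is deployed. We prove a worst-case guarantee for discrete-time linear loops in which a full matrix of parameters is drawn with independent standard Gaussian entries. Consider a class of controllers depending polynomially on $k$ parameters. With high probability, every controller that keeps the spectral radius below $1/(1+\eta)$ on the samples stabilizes *all* models within Frobenius distance $h$ of the nominal one. Up to logarithms and powers of $1+h$, it suffices to draw $ke^{h^2/2}/\eta$ samples, whatever the number of randomized parameters. The exponent is optimal as $\eta\to0$. For static state feedback no margin is needed, at a sample cost inversely proportional to the narrowest randomization width. We apply this to learning the linear quadratic regulator. If the estimation covariance is inflated by a constant times the state-plus-input dimension, sampled domain randomization has a burn-in governed by the robust stabilizability radius and keeps the leading excess cost of certainty equivalence. Without inflation, it can destabilize systems with many inputs unless exponentially many models are drawn.

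## 1. Introduction

A policy trained by domain randomization (DR) sees finitely many simulators, none of which is the real system (Tobin et al., 2017). Its success is usually explained by saying that the real system resembles one more sample. This explanation has a gap. The real system is a fixed point in parameter space, and a controller that works on most of the space may fail at that point. Continuity does not close the gap, because in high dimension no sample is near the real system. Nor does convexity, because the set of plants stabilized by a controller is generally not convex.

Fujinami et al. (2025a) met this obstacle for the linear quadratic regulator (LQR). They showed that DR over a confidence ellipsoid, with the expectation computed exactly, is asymptotically efficient. In experiments, a sampled version also stabilized the system from little data, as robust control (RC) does and certainty equivalence (CE) does not. They could not rule out poor performance near the true parameter. They left open the low-data behavior of DR, the choice of distribution, and robustness to misspecification.

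We study the question underneath these problems: what does success on finitely many random models imply about every nearby model? Our answer rests on one inequality. Let $\rho$ denote the spectral radius, and let $G$ be a real matrix with independent standard Gaussian entries. For all matrices $F,L,R$ of compatible sizes and all $\eta\in(0,1]$,

$$
\mathbf P\big[(1+\eta)\,\rho(F+LGR)\ge\rho(F)\big]\ \ge\ 10^{-9}\,\eta. \tag{1}
$$

No dimension, norm or condition number appears. An unstable plant therefore cannot hide from random sampling.

### 1.1 Contributions

- **Worst-Case Guarantees from Samples:** We prove (1) and an off-center version (Theorem 1). For Gaussian randomization of a full matrix and polynomially parametrized controllers, this turns bounds on sampled decay rates and weighted $\mathcal H_\infty$ norms into bounds on a whole ball, at the loss of a factor $1+\eta$ in decay rate (Theorem 2). Once the number of samples is a large enough polynomial, no sampling design of the same spectral norm certifies a ball that is larger by more than a constant factor (Proposition 3).
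- **Robustness without a Margin:** For static state feedback with all of $(A,B)$ randomized, merely stabilizing enough samples gives stability and a cost bound on a ball. It also gives tolerance to nonlinear unmodeled dynamics of small gain (Theorem 4).
- **How Widely to Randomize:** Consider LQR with $n$ states, $m$ inputs, $M$ sampled models, and the estimation covariance inflated by $\sigma^2$. With $\sigma^2$ of order $n+m$ and polynomially large $M$, DR matches the known burn-in of RC up to logarithms and has the leading term of CE (Theorem 5). If $\sigma^2\log M$ is below a constant times $m$, no such guarantee is possible (Theorem 6). For large $m$, this covers the sampled algorithm of Fujinami et al. (2025a).

### 1.2 Related Work

**Domain Randomization.** The closest work is Fujinami et al. (2025a). Its DR bound requires the support of the distribution to be small relative to a high power of the Riccati solution. Fujinami et al. (2025b, 2026) analyze policy gradient on the sampled objective under small heterogeneity. Nguyen-Le and Matni (2026) and Pasdar and Adib Yaghmaie (2026) study other optimization methods. We do not analyze optimization. Our stability guarantees apply to any controller that succeeds on the samples, and they do not restrict heterogeneity.

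**Identification and Control.** Dean et al. (2020) gave finite-sample guarantees for RC. Mania et al. (2019) and Wagenmaker et al. (2021) established the fast rate and the instance optimality of CE. Covariance inflation has a precedent in linear Thompson sampling, where it secures optimism (Agrawal and Goyal, 2013) and cannot in general be omitted (Hamidi and Bayati, 2020).

**Randomized Robust Control.** Randomized methods bound the probability of the set of plants on which a controller fails (Stengel and Ray, 1991; Vidyasagar, 2001; Calafiore and Campi, 2006). Our uniform convergence step follows Vidyasagar. Kanamori and Takeda (2012) and Mohajerin Esfahani et al. (2015) pass from such bounds to the worst case over the whole support. They use Lipschitz constants and small-ball probabilities, which leads to sample sizes exponential in the dimension of the uncertainty. We certify an inner ball and use neither quantity.

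**Spectral Perturbation.** Subharmonicity of $\log\rho$ (Vesentini, 1968) relates a matrix to its *complex* perturbations. A simulator is real, and along a real line $\rho$ can have narrow peaks. Our proof uses three classical ideas. Worst-case real perturbations have rank at most two (see Qiu et al., 1995). Root locations of an affine family of polynomials are controlled by its edges (Bartlett et al., 1988). A polynomial bounded outside a small set cannot be much larger on that set (Erdélyi, 1992). To our knowledge, (1) and the resulting worst-case guarantees are new.

**Notation.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|E|$ is the Lebesgue measure of a set $E$. A matrix is stable if $\rho<1$. A standard Gaussian matrix is real with independent $\mathcal N(0,1)$ entries. We write $[I;K]$ for vertical stacking and $x\vee y$ for the maximum. The letter $c$ denotes a sufficiently large universal constant, and $\delta\in(0,1/2)$ throughout.

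## 2. Problem Formulation

### 2.1 Randomized Feedback Loops

We consider $\ell\times\ell$ closed-loop matrices

$$
F(\kappa,\Delta)=F(\kappa)+L(\kappa)\,\Delta\,R(\kappa). \tag{2}
$$

Here $\kappa\in\mathbb R^k$ parametrizes the controller and $\Delta\in\mathbb R^{p\times q}$ perturbs the plant. The entries of $F(\kappa),L(\kappa),R(\kappa)$ are real or complex polynomials of degree at most $D\ge1$. The scale and shape of the randomization are absorbed into $L$ and $R$.

State feedback has this form. So does output feedback by a strictly proper controller $(A_c,B_c,C_c)$ of any fixed order, with all matrices of the plant $(A,B,C_y,D_y)$ randomized. Its closed loop is

$$
\begin{bmatrix}0&0\\0&A_c\end{bmatrix}+
\begin{bmatrix}I&0\\0&B_c\end{bmatrix}
\begin{bmatrix}A&B\\C_y&D_y\end{bmatrix}
\begin{bmatrix}I&0\\0&C_c\end{bmatrix}.
$$

We seek guarantees on the union of a Frobenius ball and a spectral ball,

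$$
\mathcal U_h=\{\Delta:\ \min(\|\Delta\|_F,\sqrt2\,\|\Delta\|)\le h\}.
$$

### 2.2 Learning the Linear Quadratic Regulator

We adopt the setting of Fujinami et al. (2025a). The system is

$$
X_{t+1}=A^\star X_t+B^\star U_t+W_t,
$$

with $n$ states, $m$ inputs and independent noise $W_t\sim\mathcal N(0,I)$. The unknown parameter $\theta^\star=[A^\star\ B^\star]$ is stabilizable and has $d_\theta=n(n+m)$ entries. For $Q\succeq I$, let $C(K,\theta)$ be the long-run average of $\mathbf E[X_t^\top QX_t+\|U_t\|^2]$ on system $\theta$ under $U_t=KX_t$. It is finite exactly when $\theta[I;K]$ is stable. Let $K(\theta)$ and $P(\theta)$ be the optimal gain and the Riccati solution.

The data are $N$ independent trajectories of length $T\ge2$, with $X_1=0$ and independent inputs $U_t\sim\mathcal N(0,\Sigma_u)$, $\Sigma_u\succ0$. Put $Z_t=[X_t;U_t]$ and $\Gamma=\mathbf E\sum_{t=1}^TZ_tZ_t^\top$. The Fisher information is $\mathsf{FI}=\Gamma\otimes I$. Let $\hat\Gamma$ be the empirical version of $\Gamma$, and let $\hat\theta$ be the least squares estimate. The CE gain is $\hat K=K(\hat\theta)$. The leading term of its excess cost is $\|\hat\theta-\theta^\star\|_H^2$, the quadratic form in $\operatorname{vec}(\hat\theta-\theta^\star)$ with matrix

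$$
H=\tfrac12\nabla_\theta^2C(K(\theta),\theta^\star)\big|_{\theta=\theta^\star}.
$$

Sampled DR draws a finite list of models, called scenarios. It works with the average $J(K)$ of $C(K,\theta)$ over this list. We call $K$ **acceptable** if $J(K)<\infty$ and $J(K)\le J(\hat K)$, where $J(\hat K)=\infty$ if $\hat\theta$ is not stabilizable. Every minimizer of $J$ with finite value is acceptable. So is every finite-cost iterate of a descent method started at $\hat K$.

Finally, define the robust stabilizability radius in the Fisher metric:

$$
r_\star=\sup\{r:\ \text{one gain stabilizes }\theta^\star+\Delta\Gamma^{-1/2}\text{ for all real }\Delta\text{ with }\|\Delta\|\le r\}.
$$

## 3. Robustness and Sample Efficiency Bounds

Table 1 summarizes the consequences for LQR. We first state the general results from which they follow. All proofs are in the appendices.

| Method | Burn-in | Leading term times $N$ | Source |
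|---|---|---|---|
| CE | $d_\theta\lVert P\rVert^{10}/\lambda_{\min}(\Gamma)$ | $\operatorname{tr}(H\,\mathsf{FI}^{-1})$ | Fujinami et al. (2025a) |
| RC | $d_\theta(\lVert P\rVert^4\vee r^{-2})/\lambda_{\min}(\Gamma)$ | $d_\theta\lVert H\,\mathsf{FI}^{-1}\rVert$ | same |
| DR, exact expectation | $d_\theta\lVert P\rVert^{11}(1\vee\lVert B^\star\rVert)^{16}/\lambda_{\min}(\Gamma)$ | $\operatorname{tr}(H\,\mathsf{FI}^{-1})$ | same |
| Sampled DR, $\sigma^2\asymp n+m$ | $d_\theta/r_\star^2$ | $\operatorname{tr}(H\,\mathsf{FI}^{-1})$ | Theorem 5 |
| Sampled DR, $\sigma^2\log M\ll m$ | not bounded in terms of $d_\theta,r_\star$ | — | Theorem 6 |

*Table 1. Constants, logarithms and the identification burn-in are omitted. Here $P=P(\theta^\star)$, and $r$ is the radius of a Euclidean ball about $\theta^\star$ that is stabilized by one CE gain. One always has $r_\star^2\ge r^2\lambda_{\min}(\Gamma)/2$ (Appendix D).*

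### 3.1 From Sampled Models to All Models

**Theorem 1.** *Let $F,L,R$ be complex matrices of compatible sizes, and let $G$ be a $p\times q$ standard Gaussian matrix. For every $\eta\in(0,1]$, $h\ge0$ and $\Delta\in\mathcal U_h$,*

$$
\mathbf P\big[(1+\eta)\rho(F+LGR)\ge\rho(F+L\Delta R)\big]\ \ge\ \varepsilon(\eta,h):=\frac{10^{-9}\,\eta\,e^{-h^2/2}}{(1+h)^4}.
$$

The proof first reveals all but a $2\times2$ block of $G$, in an order that leaves a dominant eigenvalue unchanged. It then shows that, within this block, nearly as large a spectral radius persists on a set of volume proportional to $\eta$.

The next result makes the conclusion uniform over controllers, so the controller may be trained on the samples. To include performance, let $B_w(\kappa)$ have $d_w$ columns and $C_e(\kappa)$ have $d_e$ rows, both polynomial of degree at most $D$. Put

$$
\Phi_{\kappa,\Delta}(z)=C_e(\kappa)(zI-F(\kappa,\Delta))^{-1}B_w(\kappa).
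$$

Define $\|\Phi_{\kappa,\Delta}\|_{\infty,\lambda}=\sup_{|z|\ge\lambda}\|\Phi_{\kappa,\Delta}(z)\|$ if $\rho(F(\kappa,\Delta))<\lambda$, and $\infty$ otherwise. For $\lambda=1$ this is the $\mathcal H_\infty$ norm.

**Theorem 2.** *Consider the family (2). Let $\eta\in(0,1]$, $h\ge0$ and $\varepsilon=\varepsilon(\eta,h)$. Draw independent standard Gaussian matrices $G_1,\dots,G_M$, where*

$$
M\ge\frac c\varepsilon\Big(k\log(2\ell D)\log\frac1\varepsilon+\log\frac1\delta\Big). \tag{3}
$$

*(a) With probability at least $1-\delta$, for all $\kappa\in\mathbb R^k$,*

$$
\sup_{\Delta\in\mathcal U_h}\rho(F(\kappa,\Delta))\le(1+\eta)\max_{j\le M}\rho(F(\kappa,G_j)). \tag{4}
$$

*(b) If (3) holds with $k+2d_w+2d_e$ in place of $k$, then with probability at least $1-\delta$, for all $\kappa$,*

$$
\sup_{\Delta\in\mathcal U_h}\|\Phi_{\kappa,\Delta}\|_{\infty,1}\le\max_{j\le M}\|\Phi_{\kappa,G_j}\|_{\infty,1/(1+\eta)}.
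$$

As $M$ grows with the other quantities fixed, (3) permits $h=(1-o(1))\sqrt{2\log M}$. A radius of this order is what convexity would give, since the convex hull of many Gaussian points contains such a ball (Gluskin, 1989). Theorem 2 obtains it without convexity or a common Lyapunov function. The following examples show its limits.

**Proposition 3.**

*(a) With probability at least $1-\delta$, the scalar loop $F(\Delta)=\Delta_{11}$ violates (4) for every $h>(1+\eta)\sqrt{2\log(2M/\delta)}$.*

*(b) Let $\Delta_1,\dots,\Delta_M\in\mathbb R^{p\times q}$ be arbitrary matrices of spectral norm at most one. Some scalar loop of the form (2) has $\rho\le1/2$ at every $\Delta_j$, but is unstable at a perturbation of Frobenius norm $\sqrt{8\log(2M)/(p\vee q)}$.*

*(c) For each $\eta\le1/2$, there are real $F,L,R$ for which the probability in (1) is at most $c\,\eta\sqrt{\log(1/\eta)}$.*

Gaussian samples have spectral norm of order $\sqrt{p\vee q}$ when $\log(M/\delta)\le p\vee q$. After rescaling, Theorem 2 therefore attains the radius in (b) up to a constant factor, provided $M$ exceeds a fixed power of $2k\log(2\ell D/\delta)/\eta$. In this range no other design, random or deterministic, is substantially better.

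### 3.2 State Feedback and Unmodeled Dynamics

A finite DR objective gives stability of the scenarios but no prescribed margin. For state feedback, the randomization itself supplies one.

**Theorem 4.** *Fix real matrices $\theta_0\in\mathbb R^{n\times(n+m)}$ and $S\in\mathbb R^{(n+m)\times(n+m)}$. Let $s\in(0,1]$ be a lower bound on the singular values of $S$, and let $h\ge1$. Draw $\theta_j=\theta_0+G_jS$ for $j\le M$, with independent standard Gaussian $G_j$ and*

$$
M\ge\frac{c\,e^{2h^2}}s\Big(nm\log(2n)\log\frac2s+\log\frac1\delta\Big). \tag{5}
$$

*With probability at least $1-\delta$, the following holds for every $K$ that stabilizes all $\theta_j$, and every $\theta=\theta_0+\Delta S$ with real $\|\Delta\|\le h$. Put $\mu=1-\max_j\rho(\theta_j[I;K])+s/2$. Then*

$$
\rho(\theta[I;K])\le1-\mu,\qquad
\sup_{|z|\ge1}\big\|S[I;K](zI-\theta[I;K])^{-1}\big\|\le\frac2\mu,\qquad
C(K,\theta)\le\frac{16n\|Q\|}{s^4}.
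$$

The second bound reaches outside the simulator class. Suppose the real plant is $X_{t+1}=\theta Z_t+\phi(SZ)_t+W_t$. Here $\phi$ is any causal operator, possibly nonlinear, time-varying or of infinite memory, with $\ell_2$ gain below $\mu/2$. By the small-gain theorem, the closed loop has finite $\ell_2$ gain from $W$ to $Z$, although training used only static linear models.

### 3.3 Sample Efficiency of Sampled Domain Randomization

We use the $2M$ scenarios

$$
\theta_j^\pm=\hat\theta\pm\sigma G_j(N\hat\Gamma)^{-1/2},\qquad j\le M, \tag{6}
$$

where the $G_j$ are standard Gaussian and independent of each other and of the data. The choice $\sigma=1$ reproduces the estimated covariance of $\hat\theta$. Put $\nu=n+m+\log(1/\delta)$, and let $c_0\ge1$ be the universal constant of Lemma D.1.

**Theorem 5.** *Let $\sigma,h\ge1$ satisfy $\sigma^2h^2\ge c_0\nu$. Suppose that $M$ satisfies (5) with $s=\min\{1,\sigma/\sqrt{2N\|\Gamma\|}\}$, and that*

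$$
N\ge c_0\nu\ \vee\ \frac{c\,\big(\nu+\sigma^2(n+\log(M/\delta))\big)}{r_\star^2}. \tag{7}
$$

*For the scenarios (6), the following hold with probability at least $1-3\delta$.*

*(a) An acceptable gain exists.*

*(b) Every $K$ with $J(K)<\infty$ stabilizes $\theta^\star$ and satisfies $C(K,\theta^\star)\le16n\|Q\|s^{-4}$.*

*(c) Every acceptable $K$ satisfies*

$$
C(K,\theta^\star)-C(K(\theta^\star),\theta^\star)\le\|\hat\theta-\theta^\star\|_H^2+\Lambda N^{-3/2},
$$

*where $\Lambda$ is a polynomial in $n$, $m$, $\sigma$, $\log(M/\delta)$, $\|\theta^\star\|$, $\|P(\theta^\star)\|$, $\|\Gamma\|$ and $\|\Gamma^{-1}\|$.*

Take $h=1$ and $\sigma^2=c_0\nu$. Up to logarithms, $nm/s$ scenarios suffice and the burn-in is $(n+m)\vee d_\theta/r_\star^2$. By the central limit theorem, $N\|\hat\theta-\theta^\star\|_H^2$ converges in law to a variable with mean $\operatorname{tr}(H\,\mathsf{FI}^{-1})$. The inflation therefore leaves the leading term unchanged. The remainder in (c) is crude, and it may dominate just after the burn-in.

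The theorem allows width to be traded against the number of scenarios, since the required $\log M$ grows like $h^2$. This trade-off is necessary. Call a random vector $\Xi$ *$\sigma$-subgaussian* if $\mathbf Ee^{\langle v,\Xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Theorem 6.** *For every $m\ge c$ and $N\ge cm$, there is an instance with $n=1$, $T=2$ and $r_\star\ge1/2$ that has the following property. Let the scenarios be $\hat\theta+\Xi_j(N\hat\Gamma)^{-1/2}$ for $j\le M$, where each $\Xi_j$ is $\sigma$-subgaussian and independent of the data. If*

$$
\sigma^2\log(200M)\le m/5000,
$$

*then with probability at least $0.9$, acceptable gains exist and none of them stabilizes $\theta^\star$.*

The uniform distribution on the confidence ellipsoid of Fujinami et al. (2025a) has this form, with $\sigma^2=16(1+\log(2/\delta)/d_\theta)$. For fixed $\delta$ and large $m$, their sampled algorithm, run with a descent step size, therefore fails on these instances unless $M$ is exponential in $m$.

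The cause is that estimation noise makes many ineffective actuators look jointly useful. A calibrated sample almost never removes their combined apparent effect, even though the true system lies in the ellipsoid.

## 4. Discussion

**Structured parameters.** The full matrix in Theorem 1 matters. For $\vartheta\in\mathbb R^d$, put $a=(\vartheta/\sqrt d,1)$ and $b=(-\vartheta/\sqrt d,1)$, and consider the affine family

$$
F(\vartheta)=\sqrt2\begin{bmatrix}0&a^\top\\b&0\end{bmatrix},
\qquad
\rho(F(\vartheta))^2=2\,\big|1-\|\vartheta\|^2/d\big|.
$$

The nominal matrix is unstable. Yet a standard Gaussian $\vartheta$ gives $\rho\le1/2$ with probability at least $1-2e^{-d/512}$. Randomizing the overall scale restores a weaker guarantee.

**Proposition 7.** *Let $F(\vartheta)$ be a square matrix polynomial of degree at most $D\ge1$ on $\mathbb R^d$. Let $g$ be a standard Gaussian vector, and let $\tau$ be independent and uniform on $[-1,1]$. For all $\vartheta_0\in\mathbb R^d$ and $\eta\in(0,1]$,*

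$$
\mathbf P\big[(1+\eta)^D\rho(F(\tau g))\ge\rho(F(\vartheta_0))\big]\ge(\eta/192)^2\exp\!\big(-(192\|\vartheta_0\|/\eta)^2\big).
$$

**Nonlinear policies.** Suppose a simulator and a memoryless policy are continuously differentiable and vanish at the origin. Add the random term $GS[x;u]$ to the dynamics. Local exponential stability depends only on Jacobians, so the stability conclusion of Theorem 4 applies. The number of scenarios is then independent of the number of policy weights. This gives no estimate of the region of attraction.

**Limitations and open questions.**

- **Optimization:** Theorem 5 shows that acceptable gains exist. It does not show that policy gradient finds one when $\hat K$ destabilizes a scenario.
- **Constants:** Our constants are not optimized and are too conservative for choosing $M$ in practice.
- **Dimension in the burn-in:** We do not claim that the factor $d_\theta$ is optimal among all learning algorithms.

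## 5. Conclusion

Gaussian randomization of a full parameter matrix gives linear controllers a worst-case guarantee from polynomially many samples. In high dimension the certified ball is much smaller than a typical sample, and no sampling design avoids this. For LQR, it is therefore not enough that the support of the distribution contains the true system. Randomizing widely enough that the certified ball contains it gives stability from limited data and preserves the leading excess cost.

## Appendix A. Proof of the Spectral Radius Inequality

We treat lines, then planes of rank-one matrices, then $2\times2$ blocks. Two standard facts are used. First, every square matrix satisfies

$$
\rho(F)=\limsup_{j\to\infty}|\operatorname{tr}F^j|^{1/j}. \tag{8}
$$

Indeed, $\sum_j\operatorname{tr}(F^j)w^j=\sum_i(1-\lambda_iw)^{-1}$ has radius of convergence $1/\rho(F)$.

The second is the trigonometric Remez inequality (Erdélyi, 1992; Borwein and Erdélyi, 1995, Section 5.1). Suppose a real trigonometric polynomial of degree at most $j$ is bounded in modulus by one outside a subset of $[-\pi,\pi)$ of measure at most $\beta\le\pi/2$. Then it is bounded by $e^{4j\beta}$ everywhere.

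**Lemma A.1 (Lines).** *Let $F(\tau)$ be an $\ell\times\ell$ complex matrix polynomial of degree at most $D\ge1$. Let $\lambda>0$ and $\eta\in(0,1]$. If $\rho(F(\tau_0))\ge(1+\eta)^D\lambda$ for some $\tau_0\in[-\frac12,\frac12]$, then*

$$
|\{\tau\in[-1,1]:\rho(F(\tau))>\lambda\}|\ge\eta/48.
$$

*Proof.* Call this set $E$, and suppose $|E|<\eta/48$. For $a\in[\frac12,1]$ let

$$
\beta(a)=|\{\varphi\in[-\pi,\pi):a\cos\varphi\in E\}|=2\int_{E\cap(-a,a)}\frac{d\tau}{\sqrt{a^2-\tau^2}}.
$$

For every $\tau\in[-1,1]$ we have $\int_{|\tau|\vee\frac12}^1(a^2-\tau^2)^{-1/2}da\le\operatorname{arccosh}2<3/2$. Hence $\int_{1/2}^1\beta(a)\,da\le3|E|$, and some $a$ has $\beta(a)\le6|E|<\eta/8$.

The trigonometric polynomial $\operatorname{tr}F(a\cos\varphi)^j$ has degree at most $jD$. It is bounded by $\ell\lambda^j$ outside a set of measure $\beta(a)$. The Remez inequality, applied to its real and imaginary parts, bounds it everywhere by $2\ell\lambda^je^{jD\eta/2}$. By (8),

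$$
\rho(F(\tau_0))\le\lambda e^{D\eta/2}<\lambda(1+\eta)^D,
$$

a contradiction. ∎

**Lemma A.2 (Rank-One Planes).** *Let $F(x,y)=F_0+xE_1+yE_2$, where every real combination of the complex matrices $E_1,E_2$ has rank at most one. Let $\eta\in(0,1]$. If $\rho(F_0)\ge(1+\eta)\lambda>0$, then*

$$
|\{(x,y)\in[-1,1]^2:\rho(F(x,y))>\lambda\}|\ge\eta/192.
$$

*Proof.* The function $\chi_z(x,y)=\det(zI-F(x,y))$ is affine along every line, by the rank assumption. It is therefore affine.

We claim that the boundary of each square $[-a,a]^2$ contains a point with $\rho\ge\rho(F_0)$. This is a form of the edge theorem. Suppose the claim fails. Then $\chi_z$ has no zero on the boundary whenever $|z|\ge\rho(F_0)$. Its winding number along the boundary is thus constant on this connected set of $z$. The constant is zero, because $\chi_z/z^\ell\to1$ uniformly as $z\to\infty$.

At a dominant eigenvalue $z_0$ of $F_0$, however, $\chi_{z_0}$ is a real-linear map $\mathbb R^2\to\mathbb C$ with no zero on the boundary. It is then invertible and has winding number $\pm1$. This contradiction proves the claim.

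Let $E$ be the set in the statement. For $a\in(0,\frac12]$, the claim and Lemma A.1 show that $E$ has length at least $\eta/48$ in one of the four segments $\{\pm a\}\times[-1,1]$ and $[-1,1]\times\{\pm a\}$. Integrating the sum of the four lengths over $a$ gives $2|E|\ge\eta/96$. ∎

**Lemma A.3 (Many Planes Contain a Zero).** *Let $f:\mathbb R^{2\times2}\to\mathbb C$ be a complex linear combination of the four entries and the determinant. There are a two-dimensional subspace $\mathcal P$ of matrices of rank at most one, and a set $\mathcal Y\subset\mathcal P^\perp$ of area at least $1/9$, such that each plane $Y+\mathcal P$ with $Y\in\mathcal Y$ contains a zero of $f$ of Frobenius norm at most $5$.*

*Proof.* The real span of the entries and the determinant has dimension five. Choose a two-dimensional subspace of it containing $\operatorname{Re}f$ and $\operatorname{Im}f$. The linear functions have codimension one, so this subspace has a basis $f_1,f_2$ with $f_1$ linear. It suffices to find common zeros of $f_1$ and $f_2$.

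The statement is invariant under transposition, and under multiplication by orthogonal matrices on either side. By the singular value decomposition and scaling, we may assume $f_1(X)=X_{11}+\omega X_{22}$ with $\omega\in[0,1]$. On its zero set,

$$
X=\begin{bmatrix}-\omega w&u\\v&w\end{bmatrix},\qquad f_2(X)=\alpha w+\beta u+\gamma v-\zeta(\omega w^2+uv),
$$

for real $\alpha,\beta,\gamma,\zeta$. Put $b=\max(|\beta|,|\gamma|,|\zeta|)$.

*Case 1: $|\alpha|\ge9b$.* Given $y\in[-1,1]^2$, set $u=y_1+\omega w$ and $v=y_2-w$, so that $X(1,1)^\top=y$. For $|w|\le1$ we have $|u|,|v|\le2$, and hence $|f_2-\alpha w|\le9b\le|\alpha|$. The intermediate value theorem gives a zero with $w\in[-1,1]$ and $\|X\|_F^2\le10$. Take $\mathcal P=\{X:X(1,1)^\top=0\}$. The vector $y/\sqrt2$ gives orthonormal coordinates on $\mathcal P^\perp$, so these planes form a set of area $2$.

*Case 2: $|\alpha|<9b$.* Scale $f_2$ so that $b=1$. Transposing if necessary, assume $\max(|\gamma|,|\zeta|)=1$. On one of the intervals $[\frac12,1]$ and $[-1,-\frac12]$ we have $|\gamma-\zeta u|=|\gamma|+|\zeta u|\ge\frac12$. For $u$ in that interval and $|w|\le1/9$, the equation $f_2=0$ is solved by

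$$
v=-\frac{\alpha w+\beta u-\zeta\omega w^2}{\gamma-\zeta u}.
$$

Here $|v|\le2(2+\frac1{81})$, so $\|X\|_F\le5$. Take $\mathcal P$ to be the matrices with zero second column. The admissible second columns $(u,w)$ have area $\frac12\cdot\frac29=\frac19$. ∎

**Lemma A.4 (Two-by-Two Blocks).** *Let $F_0\in\mathbb C^{\ell\times\ell}$, $L_0\in\mathbb C^{\ell\times2}$ and $R_0\in\mathbb C^{2\times\ell}$, with $\rho(F_0)>0$. For $a>0$ and $\eta\in(0,1]$,*

$$
\big|\{X\in\mathbb R^{2\times2}:\ \|X\|_F\le a,\ (1+\eta)\rho(F_0+L_0XR_0)\ge\rho(F_0)\}\big|\ge\frac{\eta}{1728}\Big(\frac a7\Big)^4.
$$

*Proof.* By rescaling $L_0$, assume $a=7$. For $z$ outside the spectrum of $F_0$, put $W=R_0(zI-F_0)^{-1}L_0$. Then

$$
\det(zI-F_0-L_0XR_0)=\det(zI-F_0)\big(1-\operatorname{tr}(WX)+\det W\det X\big).
$$

Let $z$ tend to a dominant eigenvalue $z_0$ of $F_0$. The limit $f(X)=\det(z_0I-F_0-L_0XR_0)$ lies in the span of $1$, the entries of $X$ and $\det X$. Also $f(0)=0$, so Lemma A.3 applies.

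Each zero $X$ of $f$ satisfies $\rho(F_0+L_0XR_0)\ge\rho(F_0)$. In each plane $Y+\mathcal P$ with $Y\in\mathcal Y$, apply Lemma A.2 at the zero given by Lemma A.3. Use an orthonormal basis of $\mathcal P$ and $\lambda=\rho(F_0)/(1+\eta)$. We obtain a set of area at least $\eta/192$ on which $\rho>\lambda$ and $\|X\|_F\le5+\sqrt2<7$. Integrating over $\mathcal Y$ gives volume at least $\eta/1728$. ∎

### A.1 Proof of Theorem 1

By padding $L$, $R$ and $\Delta$ with zeros and enlarging $G$, we may assume $p,q\ge2$. We may also assume $\rho(F+L\Delta R)>0$. Let $z_0$ be a dominant eigenvalue of $F+L\Delta R$, with right eigenvector $x$.

Choose $V\in\mathbb R^{q\times2}$ with orthonormal columns whose span contains the real and imaginary parts of $Rx$. Condition on $G(I-VV^\top)$, and put

$$
\Delta_1=\Delta VV^\top+G(I-VV^\top).
$$

Since $\Delta_1Rx=\Delta Rx$, the number $z_0$ is an eigenvalue of $F+L\Delta_1R$. Let $y^\top$ be a corresponding left eigenvector.

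Choose $U\in\mathbb R^{p\times2}$ with orthonormal columns whose span contains the real and imaginary parts of $L^\top y$. Under the conditioning, $U$ is fixed and $GV$ is standard Gaussian. Condition further on $(I-UU^\top)GV$, and put

$$
\Delta_2=\Delta_1+(I-UU^\top)(G-\Delta)VV^\top.
$$

Since $y^\top L(I-UU^\top)=0$, the number $z_0$ is an eigenvalue of $F_0=F+L\Delta_2R$. Thus $\rho(F_0)\ge\rho(F+L\Delta R)$.

Under both conditionings, $F_0$ is fixed and $X=U^\top GV$ is a $2\times2$ standard Gaussian matrix. With $X_0=U^\top\Delta V$,

$$
F+LGR=F_0+(LU)(X-X_0)(V^\top R),\qquad\|X_0\|_F\le\min(\|\Delta\|_F,\sqrt2\|\Delta\|)\le h.
$$

Take $a=1/(1+h)$, so that $ha+a^2/2\le1$. On the ball $\|X-X_0\|_F\le a$, the density of $X$ is at least $(2\pi)^{-2}e^{-1}e^{-h^2/2}$. By Lemma A.4, the conditional probability of the event in the theorem is at least

$$
\frac{\eta\,e^{-h^2/2}}{1728\cdot7^4\cdot4\pi^2e\,(1+h)^4}\ge\varepsilon(\eta,h).
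$$

This holds for every value of the conditioning variables, so it holds unconditionally. ∎

### A.2 Proof of Proposition 7

Assume $\rho(F(\vartheta_0))>0$, and let $\mathcal E=\{\vartheta:(1+\eta)^D\rho(F(\vartheta))\ge\rho(F(\vartheta_0))\}$. For each $g$, Lemma A.1 shows that $\vartheta_0+\tau g\in\mathcal E$ on a set of $\tau\in[-1,1]$ of length at least $\eta/48$. With $b=\eta/192$, it follows that

$$
\mathbf P[\vartheta_0+\tau g\in\mathcal E,\ |\tau|\ge b]\ge b.
$$

Given $\tau\ne0$, the density of $\vartheta_0+\tau g$ with respect to the law of $\tau g$ has second moment $\exp(\|\vartheta_0\|^2/\tau^2)$. The Cauchy–Schwarz inequality gives $b^2\le\mathbf P[\tau g\in\mathcal E]\exp(\|\vartheta_0\|^2/b^2)$. ∎

## Appendix B. Proof of the Uniform Guarantee and Its Limits

We use two results from learning theory.

- Suppose membership in a family of sets with $k'$ real parameters is a Boolean combination of $b$ polynomial inequalities of degree at most $d$. Then the family has VC dimension at most $2k'\log_2(8edb)$ (Goldberg and Jerrum, 1995).
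- For such a family, of VC dimension at most $v$, draw at least $c\varepsilon^{-1}(v\log(1/\varepsilon)+\log(1/\delta))$ independent samples, where $\varepsilon\le1/2$. With probability at least $1-\delta$, every member of probability at least $\varepsilon$ contains a sample (Blumer et al., 1989).

### B.1 Proof of Theorem 2

(a) Consider the sets $\mathcal S_{\kappa,\xi}=\{G:\rho(\xi F(\kappa,G))\ge1\}$, indexed by $(\kappa,\xi)\in\mathbb R^{k+1}$. Let $Y$ be the real $2\ell\times2\ell$ representation of $\xi F(\kappa,G)$, which has the same spectral radius. Put $\chi=\det(I-Y\otimes Y)$.

When $\chi\ne0$, let $P$ solve $P-Y^\top PY=I$. By Cramer's rule, $\chi^2P$ extends to a matrix polynomial in $Y$ of degree at most $16\ell^2$, which vanishes when $\chi=0$. By Lyapunov's theorem, $Y$ is stable exactly when $\chi^2P\succ0$. This is positivity of $2\ell$ leading principal minors, each of degree at most $32\ell^3(2D+2)$ in $(\kappa,\xi,G)$. The VC dimension is therefore at most a universal multiple of $k\log(2\ell D)$.

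By (3), with probability at least $1-\delta$, every $\mathcal S_{\kappa,\xi}$ of probability at least $\varepsilon$ contains a sample. Take any $\kappa$ and $\Delta\in\mathcal U_h$ with $\rho(F(\kappa,\Delta))>0$, and set $\xi=(1+\eta)/\rho(F(\kappa,\Delta))$. By Theorem 1, $\mathcal S_{\kappa,\xi}$ has probability at least $\varepsilon$. It therefore contains some $G_j$, which proves (4).

(b) We use the fictitious performance block of Doyle et al. (1982). Apply (a) to the family

$$
F(\kappa,\Delta)+B_w(\kappa)\,ab^*\,C_e(\kappa),
$$

with the real and imaginary parts of $a\in\mathbb C^{d_w}$ and $b\in\mathbb C^{d_e}$ as extra parameters. The degree is at most $2D+2$. A number $z$ outside the spectrum of $F(\kappa,\Delta)$ is an eigenvalue of this matrix exactly when $b^*\Phi_{\kappa,\Delta}(z)a=1$.

Fix $\kappa$, and suppose the right side $\gamma$ of the claimed bound is finite. Taking $a=0$ shows that $F(\kappa,\Delta)$ is stable for all $\Delta\in\mathcal U_h$.

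Suppose $\|\Phi_{\kappa,\Delta}(z_0)\|>\gamma$ for some such $\Delta$ and some $|z_0|\ge1$. Choose $a,b$ with $b^*\Phi_{\kappa,\Delta}(z_0)a=1$ and $\gamma\|a\|\|b\|<1$. By (a), the augmented matrix at some $G_j$ has an eigenvalue $z$ with $|z|\ge1/(1+\eta)$. Then $1=|b^*\Phi_{\kappa,G_j}(z)a|\le\gamma\|a\|\|b\|<1$, a contradiction. ∎

### B.2 Proof of Proposition 3

(a) The left side of (4) equals $h$. With probability at least $1-\delta$, we have $\max_j|(G_j)_{11}|\le\sqrt{2\log(2M/\delta)}$.

(b) By symmetry assume $p\ge q$. Fix a unit vector $v$, and let $u$ be uniform on the unit sphere of $\mathbb R^p$. Each $u^\top\Delta_jv$ is $p^{-1/2}$-subgaussian. Hence

$$
\mathbf E\max_j|u^\top\Delta_jv|\le b:=\sqrt{2\log(2M)/p}.
$$

Fix a $u$ for which the maximum is at most $b$. The loop $F(\Delta)=u^\top\Delta v/(2b)$ has $\rho\le1/2$ at each $\Delta_j$, and $\rho=1$ at $\Delta=2b\,uv^\top$.

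(c) Let $F(\tau)$ be the companion matrix of

$$
(z^2+1)^2-2\tau z(z^2+1)+4\eta^2z^2.
$$

It depends on $\tau$ through a rank-one term. With $w=(z+z^{-1})/2$, its eigenvalues satisfy $w^2-\tau w+\eta^2=0$. At $\tau=0$ we get $\rho=\eta+\sqrt{1+\eta^2}>1+\eta$. For $2\eta\le|\tau|\le1$, both roots $w$ lie in $[-1,1]$, so $\rho=1$.

Put $\tau=G/b$, with scalar $G$ and $b=\sqrt{2\log(1/\eta)}$. The event in (1) forces $|G|<2\eta b$ or $|G|>b$. Its probability is at most $2\eta b+\eta$. ∎

## Appendix C. Proof of the State Feedback Guarantee

**Lemma C.1.** *For every real square matrix $F$ and every $s>0$, there is a real $E$ with $\|E\|\le s$ and $\rho(F+E)\ge\rho(F)+s$.*

*Proof.* If a dominant eigenvalue is real, take $E=\pm sI$. Otherwise let $V$ be an orthonormal basis of a real invariant plane of a dominant conjugate pair. Then $FV=VY$ with $\det Y=\rho(F)^2$. Let $O$ be the orthogonal polar factor of $Y$, and let $y_1,y_2$ be its singular values. For $E=sVOV^\top$, the plane is invariant under $F+E$, and

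$$
|\det(Y+sO)|=(y_1+s)(y_2+s)\ge(\rho(F)+s)^2.
$$

So $Y+sO$ has an eigenvalue of modulus at least $\rho(F)+s$. ∎

### C.1 Proof of Theorem 4

Put $R=S[I;K]$ and $F_\Delta=\theta_0[I;K]+\Delta R$. Apply Theorem 2(a) with $k=nm$, $\ell=n$, $D=1$, $\eta=s/2$ and radius $\sqrt2(h+2)$. Since $(h+2)^2\le\frac32h^2+12$, condition (5) implies (3). Work on the resulting event. Let $K$ stabilize all samples, and put $\lambda=\max_j\rho(F_{G_j})<1$.

*Decay rate.* Let $\|\Delta\|\le h+1$, and take $E$ from Lemma C.1 for $F_\Delta$. The matrix $R$ has full column rank, with singular values at least $s$. Hence $E=\Delta'R$, where $\Delta'=ER^\dagger$ has norm at most one. By (4),

$$
\rho(F_\Delta)+s\le\rho(F_{\Delta+\Delta'})\le(1+s/2)\lambda\le\lambda+s/2.
$$

Thus $\rho(F_\Delta)\le1-\mu$ whenever $\|\Delta\|\le h+1$.

*Frequency response.* Let $\|\Delta\|\le h$, and let $u,v$ be real unit vectors. By the previous step, $F(\tau)=F_\Delta+\tau uv^\top R$ has spectral radius at most $1-\mu$ for $\tau\in[-1,1]$.

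Bernstein's growth inequality says that a polynomial of degree at most $j$, bounded by one on $[-1,1]$, is bounded at complex $\tau$ by $(|\tau|+\sqrt{1+|\tau|^2})^j\le e^{j|\tau|}$. Apply it to $\operatorname{tr}F(\tau)^j$ and use (8). For complex $|\tau|\le\mu$, this gives

$$
\rho(F(\tau))\le(1-\mu)e^\mu<1.
$$

Consequently $1-\tau v^\top R(zI-F_\Delta)^{-1}u\ne0$ for all such $\tau$ and all $|z|\ge1$. So $|v^\top R(zI-F_\Delta)^{-1}u|\le1/\mu$. The real and imaginary parts of $R(zI-F_\Delta)^{-1}$ therefore each have norm at most $1/\mu$. This proves the second bound.

*Cost.* Since $\mu\ge s/2$, we have $\|[I;K](zI-F_\Delta)^{-1}\|\le4/s^2$ on the unit circle. This matrix has $n$ columns, and $\|Q\|\ge1$. Parseval's identity gives $C(K,\theta)\le n\|Q\|(4/s^2)^2$. ∎

## Appendix D. Proof of the Sample Efficiency Bounds

We first verify the comparison in Table 1. As in Appendix A.1, a perturbation $\Delta$ that destabilizes a given gain can be replaced by a destabilizing $\Delta VV^\top$ of rank at most two. Moreover $\|\Delta VV^\top\Gamma^{-1/2}\|_F\le\|\Delta\|\sqrt{2/\lambda_{\min}(\Gamma)}$. So if one gain stabilizes the Euclidean ball of radius $r$, then $r_\star\ge r\sqrt{\lambda_{\min}(\Gamma)/2}$.

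The next two lemmas follow standard arguments. The concentration inequalities used below are in Vershynin (2018).

**Lemma D.1 (Least Squares).** *There is a universal $c_0\ge1$ such that, if $N\ge c_0\nu$, then with probability at least $1-\delta$,*

$$
\tfrac12\Gamma\preceq\hat\Gamma\preceq2\Gamma,\qquad\|(\hat\theta-\theta^\star)(N\hat\Gamma)^{1/2}\|^2\le c_0\nu.
$$

*Proof.* Let $\tilde Z_t^i=\Gamma^{-1/2}Z_t^i$, where $i$ indexes trajectories. For a unit vector $b$, the variables $\sum_t(b^\top\tilde Z_t^i)^2$ are independent nonnegative Gaussian quadratic forms with mean one. Each is a convex combination of $\chi_1^2$ variables, so its subexponential norm is universally bounded. Bernstein's inequality and a $1/4$-net give the first claim with probability at least $1-\delta/2$.

For unit vectors $a,b$, put

$$
\xi=N^{-1/2}\sum_{i,t}(a^\top W_t^i)(b^\top\tilde Z_t^i),\qquad v=N^{-1}\sum_{i,t}(b^\top\tilde Z_t^i)^2.
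$$

Successive conditioning gives $\mathbf Ee^{\lambda\xi-\lambda^2v/2}=1$ for every real $\lambda$. Hence $\mathbf P[\xi\ge x,\ v\le2]\le e^{-x^2/4}$. Take a union bound over two $1/4$-nets, which have at most $9^{2n+m}$ pairs. On the first event, and outside a further event of probability $\delta/2$, this gives $\|(\sum WZ^\top)(N\Gamma)^{-1/2}\|^2\le c\nu$. Finally, $(\hat\theta-\theta^\star)(N\hat\Gamma)^{1/2}=(\sum WZ^\top)(N\hat\Gamma)^{-1/2}$. ∎

We use two facts from Fazel et al. (2018). A stabilizing stationary point of $C(\cdot,\theta)$ equals $K(\theta)$. Also, for stabilizing $K$,

$$
e(K,\theta):=C(K,\theta)-C(K(\theta),\theta)=\operatorname{tr}\big(\Psi(K-K(\theta))\Sigma(K-K(\theta))^\top\big)\ge\|K-K(\theta)\|_F^2. \tag{9}
$$

Here $\Psi=I+B^\top P(\theta)B\succeq I$, and $\Sigma\succeq I$ is the stationary state covariance under $K$. Write $K^\star=K(\theta^\star)$.

**Lemma D.2 (Local Regularity).** *There is $\Lambda_0\ge1$, polynomial in $n,m,\|\theta^\star\|,\|P(\theta^\star)\|$, with the following property. Whenever $\|K-K^\star\|_F$ and $\|\theta-\theta^\star\|_F$ are at most $1/\Lambda_0$, the gain $K$ stabilizes $\theta$, the derivatives of $C$ of order at most three are bounded by $\Lambda_0$, and $\nabla_K^2C\succeq I$.*

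*Proof.* Let $P=P(\theta^\star)$ and $F^\star=\theta^\star[I;K^\star]$. The identity $P=Q+K^{\star\top}K^\star+F^{\star\top}PF^\star$ bounds $\|Q\|$, $\|K^\star\|^2$ and $\|F^\star\|^2$ by $\|P\|$. It also shows that $F=\theta[I;K]$ satisfies $F^\top PF\preceq P-I/2$ on a neighborhood of inverse-polynomial radius. There,

$$
\|(I-F\otimes F)^{-1}\|\le\sum_{j\ge0}\|F^j\|_F^2\le2\operatorname{tr}P.
$$

Differentiating $C=\operatorname{vec}(Q+K^\top K)^\top(I-F\otimes F)^{-1}\operatorname{vec}I$ gives polynomial bounds on the derivatives. By (9), $\nabla_K^2C(K^\star,\theta^\star)\succeq2I$. The bound on third derivatives gives the last claim on a smaller neighborhood of inverse-polynomial radius. ∎

### D.1 Proof of Theorem 5

Condition on data satisfying Lemma D.1. Put $E=(\hat\theta-\theta^\star)(N\hat\Gamma)^{1/2}$ and $b=\sqrt{2\log(2M/\delta)}$.

(a) Choose $K_0$ that stabilizes $\theta^\star+\Delta\Gamma^{-1/2}$ for all $\|\Delta\|\le r_\star/2$. Let $\Pi$ be the orthogonal projector onto the range of $\Gamma^{-1/2}[I;K_0]$. Then $Y=\hat\Gamma^{-1/2}\Gamma^{1/2}\Pi$ has rank $n$ and norm at most $\sqrt2$. Under $K_0$, the scenario $\theta_j^\pm$ has the same closed loop as the perturbation

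$$
\Delta=N^{-1/2}(E\pm\sigma G_j)Y.
$$

With probability at least $1-\delta/2$, all $j$ satisfy $\|G_jY\|\le\sqrt2(2\sqrt n+b)$. Then (7) gives $\|\Delta\|\le r_\star/2$, so $J(K_0)<\infty$. Thus $\hat K$ is acceptable if $J(\hat K)<\infty$, and $K_0$ is acceptable otherwise.

(b) Put $S=\sigma(N\hat\Gamma)^{-1/2}$, whose singular values are at least $s$. We have $\theta^\star=\hat\theta-(E/\sigma)S$ and $\|E/\sigma\|\le h$. Apply Theorem 4 to the scenarios $\theta_j^+$. This has failure probability at most $\delta$.

(c) With probability at least $1-\delta/2$, all $j$ satisfy $\|G_j\|_F\le\sqrt{d_\theta}+b$. Then $\hat\theta$ and all scenarios lie within Frobenius distance

$$
\epsilon=\sqrt{2\|\Gamma^{-1}\|/N}\,\Big(\sqrt{c_0n\nu}+\sigma(\sqrt{d_\theta}+b)\Big)
$$

of $\theta^\star$. Below, $O(\cdot)$ hides polynomials in $\Lambda_0$. First suppose that $\epsilon$ is below a sufficiently small inverse polynomial in $\Lambda_0$. This holds for $N\ge N_1$, where $N_1$ is polynomial in the quantities listed in the theorem.

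If $\|\theta-\theta^\star\|_F\le\epsilon$, then $\|\nabla_KC(K^\star,\theta)\|_F\le\Lambda_0\epsilon$. By strong convexity, the minimizer of $C(\cdot,\theta)$ over the ball of Lemma D.2 is within $2\Lambda_0\epsilon$ of $K^\star$. It is an interior stationary point, so it equals $K(\theta)$. In particular, $\hat K-K(\theta)=O(\epsilon)$ and $e(\hat K,\theta)=O(\epsilon^2)$ for every scenario $\theta$.

Let $K$ be acceptable. The scenario average of $e(K,\theta)$ is at most that of $e(\hat K,\theta)$. By (9), $K$ is within $O(\epsilon)$ of the optimal gain of some scenario, and hence of $K^\star$. So $K$ and $\hat K$ both lie in the ball on which $J$ is $1$-strongly convex.

Expand $\nabla_KC(\hat K,\theta_j^\pm)$ about $\hat\theta$. The constant term vanishes, and the linear terms cancel in pairs. Hence $\nabla J(\hat K)=O(\epsilon^2)$. Strong convexity and $J(K)\le J(\hat K)$ now give

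$$
\|K-\hat K\|_F\le2\|\nabla J(\hat K)\|_F=O(\epsilon^2).
$$

Expanding $\nabla_KC(\hat K,\hat\theta)=0$ about $(K^\star,\theta^\star)$ gives

$$
\hat K-K^\star=K'(\theta^\star)[\hat\theta-\theta^\star]+O(\epsilon^2),\qquad K'=-(\nabla_K^2C)^{-1}\nabla_{K\theta}^2C.
$$

The same expansion therefore holds for $K-K^\star$. Since $H=\frac12K'^\top(\nabla_K^2C)K'$ at $(K^\star,\theta^\star)$, Taylor's theorem yields

$$
e(K,\theta^\star)=\|\hat\theta-\theta^\star\|_H^2+O(\epsilon^3).
$$

This proves (c) for $N\ge N_1$. For $N<N_1$, part (b) and $\sigma\ge1$ give

$$
e(K,\theta^\star)\le16n\|Q\|(1+2N_1\|\Gamma\|)^2N_1^{3/2}\,N^{-3/2},
$$

which also has the required form. The failure probabilities sum to at most $3\delta$. ∎

### D.2 Proof of Theorem 6

Take

$$
A^\star=2,\qquad B^\star=(N^{-1/2},0,\dots,0),\qquad Q=1,\qquad\Sigma_u=\operatorname{diag}(N,1,\dots,1).
$$

Then $\Gamma=2\operatorname{diag}(1,N,1,\dots,1)$. The gain $K_0=(-2\sqrt N,0,\dots,0)^\top$ places the pole at zero, and $\|\Gamma^{-1/2}[1;K_0]\|^2=5/2$. Hence $r_\star\ge\sqrt{2/5}>1/2$.

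Work on the event of Lemma D.1 with $\delta=0.01$. For large $c$ we have $c_0\nu\le0.01N$. Since $N\hat\Gamma\succeq NI$, it follows that $|\hat A-2|\le0.1$.

*The ineffective inputs appear useful.* Let $\hat b\in\mathbb R^{m-1}$ hold the estimated coefficients of the last $m-1$ inputs. Let $\mathsf U\in\mathbb R^{2N\times(m-1)}$ be their regressor matrix, and let $w\in\mathbb R^{2N}$ be the noise vector. Let $\Pi$ project onto the orthogonal complement of the other two regressor columns. Then

$$
\hat b=(\mathsf U^\top\Pi\mathsf U)^{-1}\mathsf U^\top\Pi w,\qquad\mathsf U^\top\Pi\mathsf U\preceq\mathsf U^\top\mathsf U\preceq4NI.
$$

These inputs do not affect the state, so $\mathsf U$ is independent of $(\Pi,w)$. Therefore $\|\mathsf U^\top\Pi w\|^2/\|\Pi w\|^2$ has the $\chi_{m-1}^2$ distribution. For large $c$, outside an event of probability $0.02$, this ratio is at least $m/2$ and $\|w\|^2\ge1.5N$.

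The projection of $w$ onto the span of all regressors has squared norm $\|(\hat\theta-\theta^\star)(N\hat\Gamma)^{1/2}\|^2\le0.01N$. Hence $\|\Pi w\|^2\ge N$, and

$$
\|\hat b\|^2\ge\frac{Nm/2}{(4N)^2}=\frac m{32N}.
$$

*The CE gain succeeds on all scenarios.* On $\hat\theta$, the gain $[0;-\hat A\hat b/\|\hat b\|^2]$ places the pole at zero. By optimality of $\hat K$,

$$
1+\|\hat K\|^2\le C(\hat K,\hat\theta)\le1+\hat A^2/\|\hat b\|^2\le150N/m.
$$

Let $\hat P=P(\hat\theta)$. The nominal pole under $\hat K$ is $f=\hat A/(1+\hat P\|\hat B\|^2)$, and the Riccati equation reads $\hat P=1+\hat Af\hat P$. Hence $0<f<1/\hat A<0.53$.

In scenario $j$, this pole moves by $\Xi_j(N\hat\Gamma)^{-1/2}[1;\hat K]$. Given the data, the shift is subgaussian with variance proxy at most $150\sigma^2/m$. All shifts have modulus at most $1/4$, except with probability at most $2Me^{-m/(4800\sigma^2)}\le0.01$. On this event,

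$$
J(\hat K)\le\frac{1+\|\hat K\|^2}{1-0.78^2}\le\frac{450N}m<N.
$$

In particular, $\hat K$ is acceptable.

*Every acceptable gain fails on the true system.* If $K$ is acceptable, then its first entry satisfies $K_1^2\le J(K)\le J(\hat K)<N$. Its true pole is $2+K_1/\sqrt N>1$. The failure probabilities sum to at most $0.04$. ∎
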